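\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\palg}{p_{\mathrm{alg}}}
\newcommand{\pmap}{p_{\mathrm{MAP}}}
\newcommand{\tx}{\tilde{x}}

\begin{document}

\title{The Threshold of Low-Degree Algebraic Decoding of Random LDPC Codes on the $q$-ary Symmetric Channel for Large $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For large $q$, list-message-passing (LMP) with verification decodes low-density parity-check (LDPC) codes on the $q$-ary symmetric channel up to the belief-propagation (BP) threshold of the erasure channel. This paper determines how much further an algebraic decoder can go. Such a decoder knows the code, adaptively tests whether $T$ polynomials of degree at most $D$ vanish at the received word, and outputs rational functions of degree at most $D$. The code has length $n$ and is drawn, with random edge weights, from any fixed ensemble with positive rate and bounded degrees of at least two.

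A bounded number of rounds of LMP and Gaussian elimination is shown to be optimal, up to an arbitrarily small change in the channel parameter. For some $\kappa>0$, no decoder with $D\le\kappa n$, $T\le e^{\kappa n}$, $(T+n)D=o(q)$ and a vanishing rate of false verification can verify an asymptotically larger fraction of the symbols. For regular ensembles with variable degree at least three, the resulting threshold is given by an area condition. It equals the erasure BP threshold at all rates of at least $0.4$, exceeds it for some ensembles of low rate, and is always below the maximum a posteriori threshold.
\end{abstract}

\begin{IEEEkeywords}
LDPC codes, $q$-ary symmetric channel, verification decoding, Gaussian elimination, computational threshold, algebraic decision trees.
\end{IEEEkeywords}

\section{Introduction}

An ensemble of low-density parity-check (LDPC) codes \cite{Gallager}, specified by edge degree distributions $\lambda(x)$ and $\rho(x)$, has two well-known thresholds. One belongs to belief propagation (BP) and the other to maximum a posteriori (MAP) decoding. They usually differ, and it is widely expected that no efficient algorithm can correct errors between them \cite{Franz,ZK}. Any explanation of this must account for linear algebra, because Gaussian elimination closes the whole gap on the binary erasure channel (BEC).

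The $q$-ary symmetric channel ($q$-SC) delivers a symbol of $GF(q)$ correctly with probability $1-p$ and otherwise outputs a uniformly chosen incorrect symbol. When $q$ is large, two independent estimates of a symbol rarely agree unless both are right. Luby and Mitzenmacher built verification decoding on this fact \cite{LM}. Shokrollahi and Wang \cite{SW} and Zhang and Pfister \cite{ZP} showed that list-message-passing (LMP) with unbounded lists has, as $q\to\infty$, the threshold
\[
p^*=\sup\{p:\ p\lambda(1-\rho(1-x))<x\ \text{for all }x\in(0,1]\},
\]
which is the BP threshold of the BEC. For message passing, then, an error costs the same as an erasure. One would like to know whether this stays true when the decoder may also solve linear systems, guess symbols, or add redundant parity checks. For the $(3,6)$ ensemble, the question is whether efficient decoding stops at $p^*=0.429$, at the MAP threshold $0.488$, or somewhere between.

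We answer this question for decoders that see the received word through polynomial equality tests. The class contains the verification decoders of \cite{LM,SW,ZP} and all of the extensions just mentioned. For every fixed ensemble with random edge weights, and $q$ growing with the block length $n$, we show that alternating LMP with Gaussian elimination is optimal. The lower bound allows degree $\kappa n$ and $e^{\kappa n}$ tests, as long as $q$ is large compared with their product. For the $(3,6)$ ensemble the answer is exactly $p^*$. It is not always $p^*$, however. For the $(19,20)$ ensemble, elimination raises the threshold from $0.258$ to $0.272$, and no decoder in the class does better.

Earlier lower bounds treat other models or do not locate a threshold. Ghazi and Lee showed that linearly many rounds of the Sherali--Adams hierarchy correct only an $O(1/d_c)$ fraction of errors in binary regular LDPC codes of check degree $d_c$ \cite{GL}. Our model extends the generic group model \cite{Shoup}, in which Peikert proved lower bounds for decoding Reed--Solomon codes \cite{Peikert}. The principle that noise hides a code of large dual distance from simple tests is familiar in cryptography and pseudorandomness \cite{ADINZ,HLV}. An LDPC code has constant dual distance, so that principle does not apply to it directly. The main step here is to show that the dual distance of the remaining problem becomes linear in $n$ exactly where our algorithm stops.

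Several tools are borrowed. Following message passing by elimination is the idea of reliability-based decoding \cite{Fossorier}. The recursion that we use to analyze elimination, and the edge count that goes with it, come from the work of Bordenave, Lelarge and Salez on matchings \cite{BLS}. Revealing a few random symbols to remove a small rank deficiency is a form of pinning \cite{Montanari}, and approximate message fixed points are counted in a related way in \cite{SPM}.

The rest of the paper has four sections. Section~\ref{sec:desc} defines the decoders, develops density evolution (DE) for the new algorithm, and states the main theorem. Section~\ref{sec:conv} proves the lower bound. Section~\ref{sec:reg} evaluates the threshold for regular ensembles, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Description and Analysis}\label{sec:desc}

\subsection{Codes and Algebraic Decoders}

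Fix $(\lambda,\rho)$ with all degrees in $\{2,\dots,\Delta\}$ and design rate $r>0$. The Tanner graph has $n$ variable nodes, $(1-r)n$ check nodes and $E$ edges, and is formed by a uniform matching of sockets. Each edge has an independent uniform weight in $\F\setminus\{0\}$, where $\F=GF(q)$. The entry $H_{cv}$ of the parity-check matrix is the sum of the weights joining $c$ to $v$. We write $N(A)$ for the set of neighbors of a set $A$ of checks.

A uniform codeword $X$ is sent and $Y$ is received. We generate the $q$-SC by making each position \emph{noisy} with probability $\bar p=pq/(q-1)$ and replacing each noisy symbol by an independent uniform element of $\F$. The other positions are \emph{clean}. Throughout, $n\to\infty$ and $q=q(n)\to\infty$, and ``w.h.p.'' means with probability tending to one.

For sets $S,V$ of positions, let $\rk(S|V)$ be the dimension of the projection onto $S$ of the codewords that vanish on $V$. Let $\cl(V)=\{i:\rk(\{i\}|V)=0\}$ be the set of symbols determined by those in $V$.

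\begin{definition}
Let $D\ge1$. A \emph{$(D,T)$-decoder} asks at most $T$ questions of the form ``is $Q(Y)=0$?'', where $Q$ is a polynomial over $\F$ of degree at most $D$. For each position $i$, it then either leaves $i$ unverified or outputs $Q_i(Y)/Q_i'(Y)$, where $Q_i$ and $Q_i'$ have degree at most $D$. All choices may depend arbitrarily on $H$, on earlier answers and on private randomness. A zero denominator counts as a wrong output.
\end{definition}

We denote by $\mathsf{UV}$ the expected fraction of unverified positions, and by $\mathsf{FV}$ the expected fraction of false verifications, that is, of wrong outputs. Computation that involves only $H$ and the answers is free. For example, the decoder may find the sparsest parity checks that remain after any set of symbols has been verified.

\subsection{Description of the Decoding Algorithm}

We recall LMP with unbounded lists \cite{ZP}. A check node sends the list of all values that satisfy its constraint for some choice of entries from its other input lists. The message is verified if all of those inputs are. A variable node treats its channel value as one more input list. If one of its other inputs is verified, or two of them share a value, it sends that value as verified. Otherwise it sends their union.

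The new algorithm, LMP-GE, keeps a set $W$ of verified symbols, which is initially empty. It runs $K=\Delta^2$ rounds, and round $j$ has two steps.
\begin{itemize}
\item Run $\ell_j$ iterations of LMP, with the symbols of $W$ always sending their verified values. Add to $W$ each symbol whose depth-$2\ell_j$ neighborhood is a tree and which receives a verified message or finds one value in two of its inputs.
\item Replace $W$ by $\cl(W)$, computing the new values by Gaussian elimination.
\end{itemize}
If the $\ell_j$ are constants, all lists have bounded size and all entries are linear forms in $Y$. Thus LMP-GE is a $(1,O(n))$-decoder, and it uses $O(n^3)$ field operations.

\subsection{DE for the LMP Step}

We work on the infinite computation tree of the ensemble, with each variable node noisy with probability $p\in(0,1)$. Let $\chi_v=1$ if $v$ is clean and $\chi_v=0$ otherwise. A message has \emph{level} 2 if it is verified, level 1 if it is an unverified list containing the correct symbol, and level 0 otherwise. The levels obey
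\begin{equation}\label{eq:rule}
\begin{aligned}
\mu_{c\to v}&=\min_{u\ne v}\mu_{u\to c},\\
\mu_{v\to c}&=\min\Big\{2,\ \chi_v+\sum_{c'\ne c}\mu_{c'\to v}\Big\},
\end{aligned}
\end{equation}
where the indices range over neighbors. A \emph{state} is a solution of \eqref{eq:rule} in which each message is a fixed measurable function of the subtree behind its edge. In a state, the inputs of a node are independent.

A variable node is \emph{verified} if $\chi_v+\sum_c\mu_{c\to v}\ge2$. Equivalently, the two levels on any one of its edges sum to at least 2. A check is \emph{residual} if it has an unverified neighbor. By \eqref{eq:rule}, a check is residual exactly when its two smallest inputs are $(0,0)$ or $(0,1)$. Its unverified neighbors are then those that send it level 0 or 1.

Put $R(t)=1-\rho(1-t)$ and $\Lambda(s)=\int_0^s\lambda(t)\,dt$. For a given state, let $x=\Pr(\mu_{v\to c}=0)$, $y=\Pr(\mu_{v\to c}\le1)$ and $\tx=R(x)$. These satisfy the fixed-point equations of \cite{SW,ZP},
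\begin{align}
x&=p\lambda(\tx),\label{eq:x}\\
y-x&=(1-p)\lambda(\tx)+p\lambda'(\tx)\big(R(y)-R(x)\big).\label{eq:y}
\end{align}
The fraction of unverified variable nodes is
\begin{equation}\label{eq:U}
\big[\Lambda(\tx)+x\big(R(y)-\tx\big)\big]\big/\Lambda(1),
\end{equation}
which is zero if and only if $x=0$.

\subsection{DE for the Elimination Step}

With random edge weights, the rank of a sparse matrix is governed by matchings. A \emph{fractional matching} $f$ assigns nonnegative numbers to edges so that their sum at each node, called its \emph{load}, is at most one. Given a state and $\epsilon>0$, consider the following variant of the recursion in \cite{BLS}:
\begin{equation}\label{eq:eta}
\xi_{c\to v}=\frac{1}{\epsilon+\sum\limits_{u\ne v}\eta_{u\to c}},\quad
\eta_{v\to c}=\frac{\mathbf 1\{\mu_{v\to c}\le1\}}{1+\sum\limits_{c'\ne c}\xi_{c'\to v}}.
\end{equation}
One iteration is nondecreasing in both $\eta$ and $\epsilon$. Starting from $\eta\equiv1$, the iterates therefore decrease to a solution $(\eta^\epsilon,\xi^\epsilon)$. As $\epsilon\downarrow0$, these solutions converge monotonically to a solution $(\eta,\xi)$ for $\epsilon=0$, with $\xi=\infty$ allowed. All of them are functions of the subtree behind the edge.

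On each edge $vc$ with $v$ unverified, define
\begin{equation}\label{eq:f}
f^\epsilon(vc)=\frac{\xi^\epsilon_{c\to v}}{1+\sum_{c'}\xi^\epsilon_{c'\to v}}
=\frac{\eta^\epsilon_{v\to c}}{\epsilon+\sum_u\eta^\epsilon_{u\to c}}.
\end{equation}
Both expressions equal $\eta^\epsilon_{v\to c}\xi^\epsilon_{c\to v}/(1+\eta^\epsilon_{v\to c}\xi^\epsilon_{c\to v})$, so $f^\epsilon$ is a fractional matching. As $\epsilon\downarrow0$, the load of an unverified node $v$ tends to $1-\sigma(v)$, where
\[
\sigma(v)=\Big(1+\sum_c\xi_{c\to v}\Big)^{-1}.
\]
We call $v$ \emph{frozen} if $\sigma(v)=0$. These are the symbols that elimination will recover.

A message is \emph{live} if $\eta_{v\to c}>0$ or $\xi_{c\to v}<\infty$, according to its direction, and \emph{dead} otherwise. Live messages have level at most 1. Let $a$ and $s$ be the probabilities that a variable-to-check and a check-to-variable message, respectively, is live and has level 0. Define
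\begin{equation}\label{eq:Phi}
\Phi(t)=\Lambda(t)-pt\lambda(t)+\int_0^{p\lambda(t)}R(z)\,dz.
\end{equation}

\begin{lemma}\label{lem:de}
Every state satisfies $a=p\lambda(s)$, $s\le\tx$, and
\[
\Phi(s)\ge\max\{0,\Phi(\tx)\}.
\]
If $x>0$ and $s=\tx$, then almost surely every message of level at most 1 is live.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:de}.\end{IEEEproof}

We now combine the two steps. Let $\mathcal D_0=\emptyset$. Let $\mu^{(j)}$ be the limit of iterating \eqref{eq:rule} from zero while holding the messages of $\mathcal D_{j-1}$ at level 2. Let $\mathcal D_j$ be the set of dead variable-to-check messages of $\mu^{(j)}$. In particular, $\mu^{(1)}$ is the state reached by LMP alone, and its $x$ is the largest root of \eqref{eq:x} in $[0,1]$.

Since $\mathcal D_j$ contains all variable-to-check messages of level 2, we have $\mathcal D_j\supseteq\mathcal D_{j-1}$ and $\mu^{(j+1)}\ge\mu^{(j)}$. By induction, each $\mu^{(j)}$ is a state. Indeed, if $v\to c$ is in $\mathcal D_j$, then either \eqref{eq:rule} already gives it level 2 in $\mu^{(j)}$, or another check of $v$ has all of its other inputs in $\mathcal D_j$. In both cases \eqref{eq:rule} gives it level 2 in $\mu^{(j+1)}$.

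Call a state \emph{terminal} if $x=0$ or every message of level at most 1 is live. In the second case, further rounds leave it unchanged. If $\mu^{(j)}$ and $\mu^{(j+1)}$ have the same $x>0$, then $a=x$ in $\mu^{(j)}$. Hence $s=\tx$, and $\mu^{(j)}$ is terminal by Lemma~\ref{lem:de}. Equation \eqref{eq:x} is a nontrivial polynomial equation in $x$ of degree less than $K$, so $\mu^{(K)}$ is terminal.

Let $x(p)$ be the value of $x$ in $\mu^{(K)}$, and let $U(p)$ be its unverified fraction \eqref{eq:U}. Making more nodes clean raises every $\mu^{(j)}$ and lowers every $\eta$. Thus $x(p)$ and $U(p)$ are nondecreasing. We define the \emph{algebraic threshold} as
\[
\palg=\sup\{p:U(p)=0\}.
\]

\begin{theorem}\label{thm:main}
Fix an ensemble as above and $0<p_1<p_2<1$.

(a) For every $\zeta>0$ there are constants $\ell_1,\dots,\ell_K$ with the following property. If $n=o(q)$, then LMP-GE on the $q$-SC with error probability $p_1$ w.h.p.\ makes no false verification, and
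\[
\mathsf{UV}\le U(p_2)+\zeta+o(1).
\]

(b) There is a $\kappa>0$ with the following property. If
\begin{equation}\label{eq:budget}
D\le\kappa n,\qquad T\le e^{\kappa n},\qquad (T+n)D=o(q),
\end{equation}
then every $(D,T)$-decoder on the $q$-SC with error probability $p_2$ has
\[
\mathsf{UV}+\frac{2\,\mathsf{FV}}{p_2-p_1}\ge U(p_1)-o(1).
\]
If $U(p_1)>0$, the probability that it outputs $X$ tends to zero.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach} for (a) and Section~\ref{sec:conv} for (b).\end{IEEEproof}

\begin{remark}
At every continuity point of $U$, and so at all but countably many $p$, the two parts match. The best unverified fraction under \eqref{eq:budget} with $\mathsf{FV}\to0$ is $U(p)$, and $O(n)$ linear tests approach it. Some condition relating $T$ to $q$ is unavoidable in (b), since $nq$ linear tests identify $Y$ and make MAP decoding free.
\end{remark}

\begin{remark}\label{rem:lmp}
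Suppose that $\Phi(t)<\Phi(\tx)$ for all $t\in[0,\tx)$, where $x$ is the largest root of \eqref{eq:x}. Then $\mu^{(1)}$ is terminal by Lemma~\ref{lem:de}, and $U(p)$ is the fraction left unverified by the decoder of \cite{SW,ZP}.
\end{remark}

\section{Analysis of Algebraic Decoders}\label{sec:conv}

The proof of the lower bound divides the noise into a large part and a small part. A genie reveals the locations of the large part, together with the symbols that LMP-GE would verify against it and a few others. We show that no short parity check then survives on the remaining clean positions. The small part of the noise is enough to defeat every low-degree test.

\subsection{From the Tree to the Code}\label{sec:transfer}

The tree quantities that we use, such as $\mu$, $f^\epsilon$ and $\sigma$, are bounded and measurable. By martingale convergence, each is the almost sure limit, as $k\to\infty$, of functions of the depth-$k$ neighborhood. These may be taken discrete when the quantity is discrete. We evaluate them on the Tanner graph, using a default value where the neighborhood has a cycle, and mark the results with a hat. They do not depend on the edge weights.

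A quantity is \emph{negligible} if, for each $\zeta>0$ and all large $k$, it is w.h.p.\ at most $\zeta n$. The empirical distribution of neighborhoods of any fixed depth converges in probability to that of the tree \cite{RU}. Hence local counts and sums of hatted quantities differ negligibly from their predictions on the tree. A fractional matching on the tree gives one on the graph after a negligible total change: divide the value on each edge by the largest of 1 and the loads of its endpoints. We write $\|f\|$ for the sum of $f$ over all edges.

\begin{lemma}\label{lem:gen}
W.h.p., both of the following hold with an error term $o(n)$ that depends only on $n$ and $q$.

(i) If a row vector $u$ has support $A$, then $uH$ vanishes on at most $|A|+o(n)$ positions of $N(A)$.

(ii) If $f$ is a fractional matching between a set $A$ of checks and a set $S$ of variable nodes, then $\rank H_{A,S}\ge\|f\|-o(n)$.
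\end{lemma}
\begin{IEEEproof}
Fix the graph. If $u$ has support $A$, the entries of $uH$ on $N(A)$ are independent, and each vanishes with probability at most $1/(q-1)$. Apply Markov's inequality and a union bound over the at most $4^n$ pairs $(A,S)$ with $S\subseteq N(A)$. With probability at least $1-2^{-n}$, every such pair has at most $8^n(q-1)^{|A|-|S|}$ vectors $u$ with support $A$ and $(uH)_S=0$. This gives (i).

For (ii), every $A'\subseteq A$ satisfies $\|f\|\le|A|-|A'|+|N(A')\cap S|$. Summing over supports $A'$, the matrix $H_{A,S}$ has at most $16^nq^{|A|-\|f\|}$ left null vectors.
\end{IEEEproof}

\subsection{Short Parity Checks at a Terminal State}

In this subsection, each position is noisy with probability $p$, and $Z$ is the set of clean positions. We use the terminal state $\mu^{(K)}$ and assume
\begin{equation}\label{eq:J}
x>0,\qquad J=p\lambda'(\tx)R'(x)<1.
\end{equation}

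Call a node of the Tanner graph \emph{faulty} if $\hat\mu$ violates \eqref{eq:rule} there. Let $B$ consist of the faulty variable nodes and the neighbors of faulty checks, so that $|B|$ is negligible. Let $V_0$ consist of $B$ and all $v$ with $\chi_v+\sum_c\hat\mu_{c\to v}\ge2$. On the graph, a check is called residual if it has a neighbor outside $V_0$. Such a check is not faulty, and its two smallest inputs, which we call its type, are $(0,0)$ or $(0,1)$.

A set $A$ of residual checks is \emph{closed} if no noisy node outside $V_0$ has exactly one edge to $A$. A combination of checks can cancel the noise outside $V_0$ only if its support is closed. The next lemma says that a closed set is either very small or large.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:J}, there is an $\alpha>0$ with the following property. For every $\nu>0$ and all large $k$, w.h.p.\ every closed set of size at most $\alpha n$ has size at most $\nu n$.
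\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

\begin{proposition}\label{prop:dual}
Under \eqref{eq:J}, there is an $\omega>0$ such that, for every $\zeta>0$, w.h.p.\ some set $V$ determined by $H$ and $Z$ satisfies the following.

(i) $|\cl(V)|\le(1-U(p)+\zeta)n$ and $|Z\setminus V|\ge\omega n$.

(ii) Every dual codeword that is supported in $V\cup Z$, but not in $V$, has more than $\omega n$ nonzero entries outside $V$.
\end{proposition}
\begin{IEEEproof}
The state is terminal, so \eqref{eq:f} makes sense at $\epsilon=0$. It gives load 1 to every residual check, and load $1-\sigma(v)<1$ to every unverified node. On the graph, we obtain a fractional matching $\hat f$ between the residual checks and $V_0^c$ such that $\|\hat f\|$ falls negligibly short of the number of residual checks. Let $1-\hat\sigma(v)$ be the load of $v$. Since $\sigma>0$ almost surely, for each $\gamma>0$ there is a $\beta(\gamma)>0$ such that, for all large $k$, w.h.p.
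\begin{equation}\label{eq:slack}
\sum_{v\in S}\hat\sigma(v)\ge\beta(\gamma)n\quad\text{if }S\subseteq V_0^c,\ |S|\ge\gamma n.
\end{equation}
Take $\alpha$ from Lemma~\ref{lem:gap} and put $\beta=\beta(\alpha/(2\Delta))$. A set $A'$ of at least $\alpha n/2$ residual checks has at least $\alpha n/(2\Delta)$ neighbors outside $V_0$. Comparing the loads of $A'$ with those of its neighbors gives
\begin{equation}\label{eq:hall}
|N(A')\setminus V_0|\ge|A'|+3\beta n/4.
\end{equation}
Set $\omega=\min\{\beta/4,(1-p)\tx^{\Delta}/2\}$. Choose $\nu<\alpha/2$ with
\[
\Delta\nu\le\min\{\omega,\beta(\zeta/2)\}/2,
\]
and then take $k$ large.

We build a closed set $A$ with $|A|\le\nu n$, starting from $A=\emptyset$, and we put $V=V_0\cup N(A)$. Suppose that a dual codeword $uH$ violates (ii). Delete from $u$ the checks with no neighbor outside $V$, which does not change $uH$ outside $V$. The remaining support $A'$ is nonempty, residual and disjoint from $A$. The word $uH$ has at most $(\omega+\Delta\nu)n\le\beta n/2$ nonzero entries outside $V_0$. If $|A'|\ge\alpha n/2$, then \eqref{eq:hall} shows that it vanishes on at least $|A'|+\beta n/4$ positions of $N(A')$, contrary to Lemma~\ref{lem:gen}(i). Thus $|A'|<\alpha n/2$.

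The set $A\cup A'$ is closed. A noisy node outside $V_0$ that is adjacent to $A$ already has two edges to $A$. One that is adjacent only to $A'$ lies outside $V\cup Z$, so $uH$ vanishes there and it has at least two edges to $A'$. Since $|A\cup A'|\le\alpha n$, Lemma~\ref{lem:gap} gives $|A\cup A'|\le\nu n$. We replace $A$ by $A\cup A'$ and repeat. The set grows at each step, so the process ends with (ii) satisfied.

For (i), let $S=\cl(V)\setminus V_0$. Then $\rk(S|V_0)\le|V\setminus V_0|\le\Delta\nu n$. On the other hand, writing $H_S$ for the columns in $S$,
\[
\rk(S|V_0)=|S|-\rank H_{V_0^c}+\rank H_{V_0^c\setminus S}.
\]
The first rank is at most the number of residual checks. By Lemma~\ref{lem:gen}(ii), the second is at least $\|\hat f\|-\sum_{v\in S}(1-\hat\sigma(v))-o(n)$. Hence $\sum_{v\in S}\hat\sigma(v)$ exceeds $\Delta\nu n$ at most negligibly, and \eqref{eq:slack} forces $|S|<\zeta n/2$. As $|V_0|$ differs negligibly from $(1-U(p))n$, the first claim follows. On the tree, a fraction at least $(1-p)\tx^\Delta\ge2\omega$ of the variable nodes is clean and unverified, which gives the second.
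\end{IEEEproof}

\subsection{Polynomial Tests}

For a set $I$ of coordinates, $\F^I$ denotes the vectors supported on $I$.

\begin{lemma}\label{lem:poly}
Let $\mathcal L\subseteq\F^N$ be a subspace and $I$ a set of coordinates. Suppose that every nonzero linear form vanishing on $\mathcal L$ has at least $w$ nonzero coefficients in $I$. Let $I^*$ contain each element of $I$ independently with probability $\delta\in(0,1)$. Given $I^*$, let $Y$ be uniform on $y_0+\mathcal L+\F^{I^*}$, where $y_0$ is fixed. Then every nonzero polynomial $Q$ of degree at most $D$ satisfies
\[
\Pr(Q(Y)=0)\le D/q+2^De^{-\delta w/2}.
\]
\end{lemma}
\begin{IEEEproof}
By translation we may assume $y_0=0$. For a subspace $\mathcal M$, consider the ideal generated by the linear forms vanishing on $\mathcal M$. The \emph{order} of $Q$ along $\mathcal M$ is the largest $j$ such that $Q$ lies in the $j$-th power of this ideal. It is at most $D$ and cannot increase when $\mathcal M$ grows. In linear coordinates $(u,t)$ with $\mathcal M=\{t=0\}$, it is the least degree in $t$ of a monomial of $Q$.

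Suppose that $\mathcal M\supseteq\mathcal L$ and that the order is $j>0$. Let $G(u,t)$ be the part of $Q$ of degree $j$ in $t$. Let $\mathcal K$ be the set of $v\in\F^N$ for which
\[
G(u,t+z\,t(v))=G(u,t)
\]
holds as a polynomial identity in $u,t,z$. This is a subspace containing $\mathcal M$. It is proper because $G$ depends on $t$.

If the order along $\mathcal M+\F v$ is still $j$, then $Q$ is a polynomial combination of products of $j$ linear forms in $t$ that vanish at $t(v)$. Setting $t=0$ in the coefficients of this combination gives $G$, so $v\in\mathcal K$. Now choose a nonzero linear form vanishing on $\mathcal K$. It has at least $w$ nonzero coefficients in $I$. The corresponding unit vectors lie outside $\mathcal K$, so adding any one of them to $\mathcal M$ lowers the order.

Let the elements of $I$ join $I^*$ during a unit time interval, independently at rate $-\ln(1-\delta)\ge\delta$. While the order along $\mathcal L+\F^{I^*}$ is positive, it drops at rate at least $\delta w$. It is therefore positive at the end with probability at most $\Pr(\mathrm{Poisson}(\delta w)<D)\le2^De^{-\delta w/2}$. If it is zero, then $Q$ restricts to a nonzero polynomial on $\mathcal L+\F^{I^*}$. By the Schwartz--Zippel lemma, this vanishes at a uniform point with probability at most $D/q$.
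\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We may assume $U(p_1)>0$, so that $x(p)>0$ for $p\ge p_1$. The rational function $\varphi(t)=t/\lambda(R(t))$ satisfies $\varphi(x(p))=p$. Hence $\varphi$ is not constant and $x(p)$ is strictly increasing. Choose $p\in(p_1,(p_1+p_2)/2)$ at which $x(\cdot)$ is continuous and $\varphi'(x(p))\ne0$. Only countably many values are excluded. Difference quotients along $x(\cdot)$ show that $\varphi'(x(p))>0$. Since $\varphi'(x)=p(1-J)/x$, condition \eqref{eq:J} holds at $p$.

Generate the channel in two stages. First choose the clean set $Z$ with noise probability $p$. Then make each position of $Z$ noisy with probability
\[
\delta=\frac{\bar p_2-p}{1-p}\ge\frac{p_2-p_1}{2},
\]
which is also bounded away from one for large $q$. Fix $\zeta>0$ and take $V$ and $\omega$ from Proposition~\ref{prop:dual}. Put $I=Z\setminus V$ and
\[
\kappa=\frac{(p_2-p_1)\omega}{32},\qquad
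\epsilon_0=\frac{D+1}{q}+2^{D+1}e^{-\delta\omega n/4}.
\]
By \eqref{eq:budget}, $(T+n)\epsilon_0\to0$. Note that $\kappa$ does not depend on $\zeta$.

Condition on $H$, $Z$, $X_V$, $Y_V$ and the randomness of the decoder. Let $\mathcal C$ be the space of codewords vanishing on $V$, viewed in $\F^{V^c}$, and let $\mathcal L=\mathcal C+\F^{V^c\setminus Z}$. A linear form vanishing on $\mathcal L$ is supported on $I$ and is the restriction of a dual codeword. By Proposition~\ref{prop:dual}(ii), Lemma~\ref{lem:poly} applies to $Y_{V^c}$ with $w=\omega n$.

Substitute the value of $Y_V$ into all polynomials of the decoder. Define the \emph{default run} by answering ``yes'' exactly when the resulting polynomial is identically zero. This run, and the output functions at its end, are fixed by the conditioning. The actual run differs from it with probability at most $T\epsilon_0$.

Consider a position $i\notin\cl(V)$ for which the default run outputs $Q_i/Q_i'$. We claim that this output is wrong with probability at least $\delta-\epsilon_0$. This is clear if $Q_i'$ is identically zero. Otherwise $Q_i-tQ_i'$ is a nonzero polynomial in $Y_{V^c}$ and a new variable $t$, and a correct output makes it vanish at $t=X_i$. The vector $(Y_{V^c},X_i)$ has the distribution described in Lemma~\ref{lem:poly}, with the subspace
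\[
\mathcal L'=\{(c,c_i):c\in\mathcal C\}+\big(\F^{V^c\setminus Z}\times\{0\}\big).
\]
Each nonzero form vanishing on $\mathcal L'$ has a nonzero coefficient in $I$, because $i\notin\cl(V)$. Up to scaling, at most one of these forms has $\omega n/2$ or fewer such coefficients. Indeed, eliminating $t$ between two of them would contradict Proposition~\ref{prop:dual}(ii). Choose $j\in I$ in the support of the exceptional form, or arbitrarily if there is none. With probability $\delta$, position $j$ is noisy in the second stage. Given this, Lemma~\ref{lem:poly} applies to $\mathcal L'+\F^{\{j\}}$ and $I\setminus\{j\}$ with $w=\omega n/2$. This proves the claim.

Thus every $i\notin\cl(V)$ satisfies, uniformly,
\[
\Pr(i\text{ unverified})+\delta^{-1}\Pr(i\text{ wrong})\ge1-o(1).
\]
There are at least $(U(p_1)-\zeta)n$ such positions, and $\zeta$ is arbitrary. The first assertion follows.

For the second, we may assume that the default run outputs every symbol. Let $I_0$ be the set of $i\in I$ for which $Q_i-Y_iQ_i'$ is identically zero. Except with probability $(T+n)\epsilon_0$, correct decoding implies that $\{i\in I:Y_i=X_i\}=I_0$. The events $Y_i=X_i$ are independent, and each has probability $1-\delta(1-1/q)$, which is bounded away from 0 and 1. Since $I_0$ is fixed and $|I|\ge\omega n$, this equality has exponentially small probability.\hfill$\blacksquare$

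\section{Comparison of Thresholds}\label{sec:reg}

We now consider the $(d_v,d_c)$-regular ensemble with $3\le d_v<d_c$ and $r=1-d_v/d_c$. For $p>p^*$, let $x$ be the largest root of \eqref{eq:x}, and let $h(p)=\tx^{d_v}$ be the BP extrinsic information transfer (EXIT) curve of the BEC. Define $\pmap$ by the area condition for MAP erasure decoding \cite{MMU},
\[
\int_{\pmap}^1h(t)\,dt=r.
\]
The algebraic threshold obeys a similar condition, in which only the area above the height $h(p)$ is counted.

\begin{theorem}\label{thm:reg}
For the $(d_v,d_c)$-regular ensemble with $3\le d_v<d_c$,
\[
\palg=\inf\Big\{p>p^*:\ \int_p^1\big(h(t)-h(p)\big)\,dt<r\Big\}.
\]
For $p>\palg$, the fraction $U(p)$ is the one left unverified by LMP alone. Moreover, $\palg<\pmap$, and $\palg=p^*$ whenever $r\ge0.4$.
\end{theorem}
\begin{IEEEproof}
For $p<p^*$ we have $U(p)=0$, so let $p>p^*$. Put $l=d_v-1$ and $\psi(t)=R(pt^l)/t$. The function
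\[
\frac{zR'(z)}{R(z)}=\frac{d_c-1}{\sum_{i=0}^{d_c-2}(1-z)^{-i}}
\]
is strictly decreasing, so $\ln\psi$ is strictly concave in $\ln t$. The maximum of $\psi$ exceeds one, and $\tx$ is the larger root of $\psi=1$. Hence $\psi'(\tx)<0$, which is equivalent to $J<1$. It follows that $h$ is smooth and strictly increasing on $(p^*,1)$.

Differentiating \eqref{eq:Phi} gives
\begin{equation}\label{eq:dPhi}
\Phi'(t)=t^l\big[(1-p)+pl(\psi(t)-1)\big].
\end{equation}
The bracket is strictly unimodal and is positive at $\tx$. On $[0,\tx]$, therefore, $\Phi$ starts at zero, strictly decreases on an interval that may be empty, and then strictly increases. If $\Phi(\tx)>0$, Remark~\ref{rem:lmp} applies. If $\Phi(\tx)<0$, then $\Phi<0$ on $(0,\tx]$, and Lemma~\ref{lem:de} gives $s=a=0$ for $\mu^{(1)}$. All of its level-0 messages are then dead, so $\mu^{(2)}$ has $x=0$ and $U(p)=0$.

The partial derivative of $\Phi(t)$ in $p$ vanishes at $t=\tx$. By \eqref{eq:dPhi}, the total derivative of $d_v\Phi(\tx)$ in $p$ is $(1-p)h'(p)>0$. Its value at $p=1$ is $r$. Hence
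\begin{equation}\label{eq:area}
d_v\Phi(\tx)=r-\int_p^1\big(h(t)-h(p)\big)\,dt,
\end{equation}
which proves the first two assertions.

Let $\Phi_0=\Phi-(1-p)\Lambda$. Then $\Phi_0'(t)=plt^l(\psi(t)-1)$ and $d_v\Phi_0(\tx)=r-\int_p^1h(t)\,dt$. At $p=p^*$ we have $\psi\le1$, so $\Phi_0(\tx)$ has a negative limit as $p\downarrow p^*$. Thus $p^*<\pmap<1$. At $\pmap$, the right side of \eqref{eq:area} equals $(1-p)h(p)>0$, and continuity gives $\palg<\pmap$.

Finally, evaluating \eqref{eq:Phi} directly gives
\begin{equation}\label{eq:closed}
d_v\Phi(\tx)=\tx^{d_v}-(1-r)\Pr\big(\mathrm{Bin}(d_c,x)\ge2\big).
\end{equation}
Two successes require a first one among the first $d_c-1$ trials and another among at most $d_c-1$ later trials. The probability is therefore at most $\tx^2$. Write $1-\tx=e^{-z}$. Since $(d_c-1)x/(1-x)\ge z$, we have $1>J\ge lz/(e^z-1)$. Also $\ln(1/\tx)\le1/(e^z-1)$, so
\[
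(l-1)\ln\frac1{\tx}<\frac1z-\frac1{e^z-1}<\frac12.
\]
Thus $\tx^{d_v-2}>e^{-1/2}>0.6$. When $r\ge0.4$, this makes \eqref{eq:closed} positive for all $p>p^*$.
\end{IEEEproof}

\begin{table}[t]
\caption{Thresholds of Regular Ensembles on the $q$-SC for Large $q$}
\label{tab:thr}\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$(d_v,d_c)$ & $r$ & $p^*$ (LMP) & $\palg$ (LMP-GE) & $\pmap$\\\hline
$(3,6)$ & .50 & .429 & .429 & .488\\\hline
$(4,8)$ & .50 & .383 & .383 & .498\\\hline
$(3,4)$ & .25 & .647 & .647 & .746\\\hline
$(19,20)$ & .05 & .258 & .272 & .950\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:thr} lists values obtained from these formulas. The strict gain in the last row can be checked at a single point. For the $(19,20)$ ensemble, $x=0.24$ solves \eqref{eq:x} with $p\approx0.265$ and $J\approx0.59$, so it is the largest root and $p>p^*$. The right side of \eqref{eq:closed} is about $0.902-0.921<0$, so $\palg\ge p$. Here LMP stalls, but the symbols it has verified nearly determine the codeword.

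The next result concerns recovery of the whole codeword. It also shows that the obstacle above $\palg$ is computational.

\begin{proposition}\label{prop:block}
Consider a regular ensemble with $3\le d_v<d_c$.

(i) If $p<\palg$, $n=o(q)$ and $\zeta>0$, then LMP-GE with suitable constants $\ell_j$ outputs $X$ with probability at least $1-\zeta-o(1)$.

(ii) If $p<\pmap$ and $q\ge4^n$, then some $(1,2^n)$-decoder outputs $X$ w.h.p.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:block}.\end{IEEEproof}

For $q\ge4^n$ and $\palg<p<\pmap$, the number of linear tests needed to decode is therefore $e^{\Theta(n)}$. Below $\palg$ it is $O(n)$.

\section{Conclusions}\label{sec:con}

We have found the best verified fraction that low-degree algebraic decoders with subexponentially many tests can achieve on random LDPC codes over large alphabets. It is approached by LMP combined with Gaussian elimination. For regular ensembles with $d_v\ge3$ and rate at least $0.4$, the threshold of the decoder in \cite{SW,ZP} is already the best in this class. Errors and erasures then have the same message-passing threshold, but linear algebra passes it only for erasures. At low rates, elimination can move the threshold for errors as well.

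The lower bound is a statement about the model in \eqref{eq:budget}. It does not cover fixed $q$, algorithms that exploit the binary representation of the symbols, or tests of degree greater than $\kappa n$, such as large determinants whose entries depend on $Y$. It remains open whether $\palg$ limits all polynomial-time decoders under a standard hardness assumption.

\appendices

\section{Proof of Lemma~\ref{lem:de}}\label{app:de}

Let $b$ and $g$ be the probabilities that a variable-to-check and a check-to-variable message, respectively, is live and has level 1. A check output is live when at least one of the other inputs is live. A variable output is live when its level is at most 1 and all of the other inputs are live. By independence,
\begin{equation}\label{eq:live}
\begin{aligned}
a&=p\lambda(s),& b&=(1-p)\lambda(s)+p\lambda'(s)g,\\
s+g&=R(a+b),& g&=R(x+b)-R(x).
\end{aligned}
\end{equation}
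By definition, $a\le x$ and $s\le\tx$.

We count nodes per edge of the tree. That is, the \emph{density} of a function of nodes is its expectation at an endpoint of the root edge, after division by the degree of that endpoint. The total of any edge function can then be computed from the loads on either side. Let $\langle\sigma\rangle$ be the density of $\sigma$, taken to be zero on verified nodes.

Consider the edges at unverified nodes on which both messages are live, and evaluate \eqref{eq:f} on them at $\epsilon=0$. An unverified node whose inputs are all live has only such edges, and its load is $1-\sigma$. A frozen node has none. A residual check with at least two live inputs has load 1, and any other residual check has no such edge. Thus $\langle\sigma\rangle$ is the density of unverified nodes with all inputs live, minus the density of residual checks with at least two live inputs.

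The first density is $\Lambda(s)+p\lambda(s)g$. The density of all checks with at least two live inputs is $\int_0^{a+b}tR'(t)\,dt$. Those among them that are not residual are the ones with no input of level 0, and these have density $\int_0^btR'(x+t)\,dt$. Therefore
\begin{align}
\langle\sigma\rangle&=\Lambda(s)+ag-\int_0^{a+b}\!\!tR'(t)\,dt+\int_0^b\!tR'(x+t)\,dt\nonumber\\
&=\Phi(s)-\int_0^bt\big[R'(a+t)-R'(x+t)\big]\,dt.\label{eq:sig}
\end{align}
The second line follows by splitting the first integral at $a$ and using $s+g=R(a+b)$. Since $R$ is concave and $a\le x$, we get $0\le\langle\sigma\rangle\le\Phi(s)$.

Each $f^\epsilon$ puts load at most one on each residual check. Letting $\epsilon\downarrow0$ shows that $\langle\sigma\rangle$ is at least the density of unverified nodes minus that of residual checks. This difference is given by the expression in \eqref{eq:sig} with $(a,b,s,g)$ replaced by $(x,y-x,\tx,R(y)-\tx)$, so it equals $\Phi(\tx)$.

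Finally, suppose that $x>0$ and $s=\tx$, so that $a=x$. By \eqref{eq:y} and \eqref{eq:live}, both $b$ and $y-x$ solve
\[
z=(1-p)\lambda(\tx)+p\lambda'(\tx)\big(R(x+z)-R(x)\big).
\]
The right side is concave on $[0,1-x]$ and positive at zero, so the solution is unique. Hence $a+b=y$, and all variable-to-check messages of level at most 1 are live. The same then holds in the other direction.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:ach}

\emph{Removing false verification.} Fix $H$, $X$ and the noisy positions. The \emph{ideal run} treats the noisy received symbols as indeterminates. It makes $O(n)$ comparisons of affine forms, so the actual run agrees with it except with probability $O(n/q)$.

Suppose that all values in $W$ are identically correct. In a cycle-free neighborhood, a list entry is the correct symbol plus a combination, with nonzero coefficients, of errors at some positions of its own subtree. Entries from different inputs use disjoint positions. They agree identically only if both are identically correct, and a check output is identically correct only if all of its terms are. By induction, the ideal run makes no false verification, and its messages follow \eqref{eq:rule} in such neighborhoods. Its verified set is thus monotone in the clean set and in the initial set $W$ of each round.

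\emph{Pinning.} Let $S$ and $W$ be fixed, and let $\Pi$ contain each element of $S$ independently with probability at least $\tau$. Then
\begin{equation}\label{eq:pin}
\E|S\setminus\cl(W\cup\Pi)|\le\rk(S|W)/\tau.
\end{equation}
To see this, scan $S$ in a fixed order. An element that is not determined by $W$ and the earlier members of $\Pi$ lowers the remaining rank by one with probability at least $\tau$. This can happen at most $\rk(S|W)$ times.

The gap between $p_1$ and $p_2$ supplies such sets. Let $Z$ be the clean set at noise probability $p_2$. For each round $j$, each variable node $v$, and each neighbor $u$ of the first check of $v$, toss an independent coin with success probability $t=(p_2-p_1)/(2K\Delta^2)$. Make $u$ clean if it is in $Z$ or one of its at most $K\Delta^2$ coins succeeds. Given the graph, positions are now noisy independently, with probabilities at least $(p_1+p_2)/2$. For large $q$ this exceeds $\bar p_1$, so cleaning further positions independently produces the true channel.

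Let $\Pi_j$ consist of the nodes $v$ whose round-$j$ coins succeed for every $u$ and whose depth-$2\ell_j$ neighborhood is a tree. All neighbors of the first check of such a node are clean, so the ideal run verifies it in round $j$. Apart from $o(n)$ nodes in expectation, each node lies in $\Pi_j$ independently with probability at least $\tau=t^\Delta$.

Define a weaker process with $W_0=\emptyset$. Let $L_j$ be the result of the ideal LMP step started from $W_{j-1}$ with clean set $Z$, and let $W_j=\cl(L_j\cup\Pi_j)$. By monotonicity, the ideal run verifies $W_j$ within $j$ rounds. Given $H$, the set $\Pi_j$ is independent of $Z$ and $L_j$.

\emph{Frozen symbols have small rank.} Let $V_j$ and $F_j$ be the verified and frozen sets of $\mu^{(j)}$ on the tree with noise probability $p_2$. If a residual check has at most one live input, then each unverified neighbor either receives a dead message from it or sends one to it. In both cases that neighbor is frozen. On an edge from a frozen node to a check with at least two live inputs, $\eta_{v\to c}=0$, so $f^\epsilon\to0$ by \eqref{eq:f}. The load of a frozen node tends to one. In the limit, it therefore comes entirely from checks whose neighbors all lie in $V_j\cup F_j$.

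Take $\epsilon$ small and transfer this matching to the graph, as in Section~\ref{sec:transfer}. By Lemma~\ref{lem:gen}(ii), the checks contained in $\hat V_j\cup\hat F_j$ have rank negligibly less than $|\hat F_j|$ on the columns $\hat F_j$. Hence $\rk(\hat F_j|\hat V_j)$ is negligible.

\emph{Induction on the rounds.} We claim that, for each $j\le K$ and $\zeta>0$, there are $\ell_1,\dots,\ell_j\ge1$ with
\[
\limsup_{k\to\infty}\limsup_{n\to\infty}\tfrac1n\E|\hat V_j\setminus L_j|\le\zeta.
\]
For $j=1$, this holds because $\mu^{(1)}$ is the increasing limit of LMP.

For the step to $j+1$, note that every message of $\mathcal D_j$ leaves a node of $V_j\cup F_j$. We can therefore choose $\ell_{j+1}$ so that, on the tree, $\ell_{j+1}$ iterations started from $V_j\cup F_j$ verify all of $V_{j+1}$ except a fraction $\zeta/2$ of the nodes. Put $S=\hat V_j\cup\hat F_j$. By \eqref{eq:pin},
\[
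\E|S\setminus W_j|\le\tau^{-1}\E\big[|\hat V_j\setminus L_j|+\rk(\hat F_j|\hat V_j)\big]+o(n).
\]
Each node of $S\setminus W_j$ affects at most $\Delta^{2\ell_{j+1}+1}$ nodes in the next LMP step. It remains to apply the induction hypothesis with $\zeta\tau\Delta^{-2\ell_{j+1}-1}/2$ in place of $\zeta$.

The case $j=K$ proves the theorem, since $|\hat V_K|$ differs negligibly from $(1-U(p_2))n$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let $A$ be closed, and let $A_0$ be its checks of type $(0,0)$. We first bound $|A_0|$ and then bound the rest of $A$.

\emph{The core.} Call an edge a \emph{core edge} if $\hat\mu=0$ in both directions. Every check in $A_0$ has at least two core edges. Suppose that $v\notin B$ has a core edge. By \eqref{eq:rule}, $v$ is noisy, lies outside $V_0$, has only core edges, and is adjacent only to checks of type $(0,0)$. It cannot have exactly one edge to $A_0$. Thus at most $|B|$ variable nodes have exactly one core edge to $A_0$.

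Let $M$ be the number of core edges. Let $\theta_1$ be the fraction of them whose check has exactly two core edges. Let $\theta_2=M^{-1}\sum_vk_v(k_v-1)$, where $k_v$ is the number of core edges at $v$. The values of $M/E$, $\theta_1$ and $\theta_2$ on the tree are
\[
x\tx,\qquad\frac{xR'(x)}{\tx},\qquad\frac{\tx\lambda'(\tx)}{\lambda(\tx)}.
\]
All three are positive, and the product of the last two is $J$.

\emph{Counting message patterns.} Fix the node degrees and $Z$. A \emph{pattern} gives every socket two bits, which say whether each of its two messages has level 0. Rule \eqref{eq:rule} determines the outgoing bits of a node from its incoming bits. A pattern also determines $M$, $\theta_1$ and $\theta_2$. Call it \emph{$\zeta$-typical} if the following hold.
\begin{itemize}
\item At most $\zeta n$ nodes violate the rule.
\item Each of the four pairs of bits occurs equally often on the two sides of the graph, with a frequency within $\zeta$ of its probability under $\mathrm{Bernoulli}(x)\times\mathrm{Bernoulli}(\tx)$.
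\item $\theta_1$ and $\theta_2$ are within $\zeta$ of their values on the tree.
\end{itemize}
The two messages on an edge of the tree are independent. Hence, for large $k$, w.h.p.\ the pattern of $\hat\mu$ is $\zeta$-typical and $|B|\le\zeta n$.

Let $H_b$ be the binary entropy in nats, and let $o_\zeta(1)$ denote a term that vanishes as $n\to\infty$ and then $\zeta\to0$. A pattern is specified by all incoming bits, the violating nodes, and the outgoing bits of those nodes. There are therefore at most
\[
\exp\big\{E\big(H_b(x)+H_b(\tx)+o_\zeta(1)\big)\big\}
\]
typical patterns. If the four pairs occur $E_1,\dots,E_4$ times, the random matching joins only sockets with equal pairs with probability
\[
\frac{E_1!E_2!E_3!E_4!}{E!}=\exp\big\{-E\big(H_b(x)+H_b(\tx)+o_\zeta(1)\big)\big\}.
\]
So the expected number of typical patterns consistent with the graph is at most $e^{o_\zeta(1)n}$. Given consistency with a fixed pattern, its $M$ core sockets on each side are matched uniformly.

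\emph{Counting sets of checks.} Fix a typical pattern and condition on consistency. Consider sets of checks that have at least two core sockets each and $j$ core sockets in total. For $0<u\le1$, the number of these sets is at most
\[
u^{-j}\exp\big\{M(\theta_1u^2/2+u^3)\big\}.
\]
The sockets of such a set are matched to a uniform $j$-subset of the variable core sockets. For $0<z\le1$, the number of $j$-subsets that meet at most $\zeta n$ nodes exactly once is at most
\begin{multline*}
z^{-j}\zeta^{-\zeta n}\prod_v\Big(1+\zeta k_vz+\tbinom{k_v}{2}z^2(1+z)^\Delta\Big)\\
\le z^{-j}\exp\big\{M\theta_2z^2(1+z)^\Delta/2+o_\zeta(1)n\big\}.
\end{multline*}
Let $j\le\Delta\alpha n$, and take $u^2=j/(\theta_1M)$ and $z^2=j/(\theta_2M)$. Both are $O(\alpha)$. Multiply the two bounds and divide by $\binom Mj\ge(M-j)^j/j!$. By Stirling's formula, the expected number of sets with at most $\zeta n$ singly met nodes is at most
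\[
(\theta_1\theta_2)^{j/2}\exp\big\{O(\sqrt\alpha)\,j+o_\zeta(1)n\big\}.
\]
The implied constant depends only on $\lambda$, $\rho$ and $p$. For small $\zeta$ we have $\theta_1\theta_2\le J^{3/4}$. We can thus fix $\alpha>0$, independently of $\zeta$, so that the bound is at most $J^{j/4}e^{o_\zeta(1)n}$.

Given $\nu'>0$, sum over $2\nu'n\le j\le\Delta\alpha n$ and over patterns. The total tends to zero if $\zeta$ is small enough. Hence, for large $k$, w.h.p.\ every closed $A$ with $|A|\le\alpha n$ has $|A_0|\le\nu'n$.

\emph{Checks of type $(0,1)$.} Let $c\in A\setminus A_0$. It has a unique input of level 0, from a node $v$, and it sends level 1 to $v$. If $v\notin B$, then $v$ is noisy, its other inputs have level 0, and it sends level 1 on its other edges. In particular $v\notin V_0$, so one of those edges leads to a check $c'\in A$. Repeating this step from $c'$ gives a non-backtracking walk, which we stop when it reaches $A_0$ or $B$.

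At most $\Delta^{2L+1}(|A_0|+|B|)$ checks start a walk that stops within $2L$ edges. Along any other walk, each variable node is noisy and has level 0 on all inputs off the walk. Each check has nonzero level on all inputs off the walk. On the tree, these inputs are independent. The expected number of ways to continue is $p\lambda'(\tx)$ at a variable node and $R'(x)$ at a check. Hence the number of checks that start such a walk of length $2L$ is at most $O(J^L)n$, plus a negligible term. Up to negligible terms,
\[
|A|\le O(J^L)n+\Delta^{2L+1}\nu'n.
\]
Choosing $L$ large, then $\nu'$ small, and then $k$ large gives $|A|\le\nu n$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

For $d_v\ge3$, there is an $\alpha_0>0$ such that w.h.p.\ the graph has no nonempty stopping set of size at most $\alpha_0n$ \cite{OVZ}. The support of a codeword is a stopping set. Thus w.h.p.\ any $(1-\alpha_0)n$ symbols determine all the others. Part (i) now follows from Theorem~\ref{thm:main}(a) and Markov's inequality.

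For (ii), the decoder tests one dual codeword for each minimal nonempty support. It accepts the received symbols in every support that passes, and then eliminates. Except with probability $2^n/q$, exactly the supports inside the clean set pass. The accepted symbols are then the clean symbols that are determined by the other clean symbols.

Choose $p<p'<p''<\pmap$ with $p''>p^*$, and let $Z''\subseteq Z'$ be coupled clean sets at noise probabilities $p''$ and $p'$. On the tree for $p''$, run \eqref{eq:eta} with the indicator that $v$ is noisy in place of $\mathbf 1\{\mu_{v\to c}\le1\}$. Define $f^\epsilon$ and $\sigma$ at the noisy nodes. Let $a$ and $s$ be the probabilities that the two kinds of message are live. Then $a=p''\lambda(s)$ and $s=R(a)$, so $s\le\tx$. The edge count of Appendix~\ref{app:de} gives
\[
\langle\sigma\rangle=p''\Lambda(s)-\int_0^atR'(t)\,dt=\Phi_0(s),
\]
with $\Phi_0$ as in the proof of Theorem~\ref{thm:reg}. On $[0,\tx]$ this function decreases from zero and then increases, and $\Phi_0(\tx)<0$. Hence $\sigma=0$ almost surely. By Lemma~\ref{lem:gen}(ii), $\E\,\rk([n]|Z'')=o(n)$.

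Call a position of $Z'$ essential if the rest of $Z'$ does not determine it. Passing from $Z'$ to $Z''$ deletes each position with probability at least $p''-p'$, and each deleted essential position lowers the rank by one. So the expected number of essential positions is $o(n)$. The set $W'$ of the other positions of $Z'$ therefore has $\E\,\rk([n]|W')=o(n)$.

Use the gap between $p$ and $p'$ to construct an independent pinned set $\Pi$, as in Appendix~\ref{app:ach}. The decoder accepts $W'\cup\Pi$. By \eqref{eq:pin}, these symbols w.h.p.\ determine all but $o(n)$ symbols, and hence all of them.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Gallager}
R.~G. Gallager, ``Low-density parity-check codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, pp.~21--28, 1962.

\bibitem{Franz}
S.~Franz, M.~Leone, A.~Montanari, and F.~Ricci-Tersenghi, ``Dynamic phase transition for decoding algorithms,'' \emph{Phys. Rev. E}, vol.~66, 046120, 2002.

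\bibitem{ZK}
L.~Zdeborov\'a and F.~Krzakala, ``Statistical physics of inference: Thresholds and algorithms,'' \emph{Adv. Phys.}, vol.~65, pp.~453--552, 2016.

\bibitem{LM}
M.~Luby and M.~Mitzenmacher, ``Verification-based decoding for packet-based low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~120--127, 2005.

\bibitem{SW}
A.~Shokrollahi and W.~Wang, ``Low-density parity-check codes with rates very close to the capacity of the $q$-ary symmetric channel for large $q$,'' in \emph{Proc. IEEE ISIT}, 2004, p.~275.

\bibitem{ZP}
F.~Zhang and H.~D. Pfister, ``Analysis of verification-based decoding on the $q$-ary symmetric channel for large $q$,'' arXiv:0806.3243, 2008.

\bibitem{GL}
B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding random LDPC codes,'' arXiv:1410.4241, 2014.

\bibitem{Shoup}
V.~Shoup, ``Lower bounds for discrete logarithms and related problems,'' in \emph{Proc. EUROCRYPT}, 1997.

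\bibitem{Peikert}
C.~Peikert, ``On error correction in the exponent,'' in \emph{Proc. TCC}, 2006.

\bibitem{ADINZ}
B.~Applebaum, I.~Damg{\aa}rd, Y.~Ishai, M.~Nielsen, and L.~Zichron, ``Secure arithmetic computation with constant computational overhead,'' in \emph{Proc. CRYPTO}, 2017.

\bibitem{HLV}
E.~Haramaty, C.~H. Lee, and E.~Viola, ``Bounded independence plus noise fools products,'' ECCC Report TR16-169, 2016.

\bibitem{Fossorier}
M.~P.~C. Fossorier, ``Iterative reliability-based decoding of low-density parity check codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~19, pp.~908--917, 2001.

\bibitem{BLS}
C.~Bordenave, M.~Lelarge, and J.~Salez, ``Matchings on infinite graphs,'' arXiv:1102.0712, 2011.

\bibitem{Montanari}
A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, pp.~385--403, 2008.

\bibitem{SPM}
A.~Coja-Oghlan, O.~Cooley, M.~Kang, J.~Lee, and J.~B. Ravelomanana, ``The sparse parity matrix,'' in \emph{Proc. ACM-SIAM SODA}, 2022.

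\bibitem{RU}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{MMU}
C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~5277--5307, 2008.

\bibitem{OVZ}
A.~Orlitsky, K.~Viswanathan, and J.~Zhang, ``Stopping set distribution of LDPC code ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~929--953, 2005.

\end{thebibliography}

\end{document}
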